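# The Slowest Restricted Boltzmann Machine: Step Numbers for Contrastive Divergence Based on Mean-Field Free Energy

Claude

*Autonomous unpublished manuscript*

Contrastive Divergence is known to converge if each update uses about $e^{(m+n)a}\log(1/\gamma)$ Gibbs steps, where $m,n$ are the layer sizes, $a$ is the largest input of a unit, and $\gamma$ is the learning rate. This paper finds the best exponent that can replace $(m+n)a$ in the underlying sampling bound. It is $2\min(m,n)B(a/2)$, where $B$ is the free-energy barrier per spin of the Curie–Weiss model. For fixed $a$, the upper and lower bounds differ by a polynomial in the smaller layer size. The upper bound comes from an extension of Dobrushin's rapid-mixing criterion to all temperatures: the relaxation time of a finite spin system with bounded interaction per site is at most a polynomial times the exponential of a mean-field free energy. In particular, up to a polynomial factor, the Curie–Weiss model is the slowest spin system with a given interaction strength per site.

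## 1. Introduction

Restricted Boltzmann Machines (RBMs) are usually trained with Hinton's Contrastive Divergence (CD) algorithm [1], which replaces an equilibrium sample by the output of $k$ Gibbs steps. Bengio and Delalleau [2] related the resulting bias to the mixing of the chain. Fischer and Igel [3] bounded it by a multiple of $(1-e^{-(m+n)a})^k$. Ma and Wang [4] proved that CD converges when the sampling error is of the order of the learning rate, and they used [3] to obtain a rule for choosing $k$ from $m$, $n$, and $a$. Their rule raises an extremal question: which machine with given $m$, $n$, and $a$ needs the longest chain, and how long is that chain?

For RBMs, Fischer and Igel [5] gave a bound for parallel tempering that is exponential in the size of one layer. Tosh [6] proved rapid mixing of the alternating sampler for small weights and constructed slowly mixing examples. Roussel et al. [7] computed barriers for particular solvable machines. Feng et al. [8] proved rapid mixing for a class of positively weighted machines.

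For general spin systems, Dobrushin's condition [9] and later spectral conditions [10, 11] give rapid mixing at high temperature. Chen et al. [12] obtained polynomial bounds at the threshold, and Pei [13] studied ferromagnets near it. The cut-width bound of Berger et al. [14] holds at all temperatures, but it ignores entropy and is exponential on the complete graph even where mixing is rapid. Ding et al. [15] determined the mixing time of the Curie–Weiss model itself. Ding and Peres [16] studied the opposite extremal question, namely how fast an Ising model can mix. To our knowledge, the worst-case exponent beyond Dobrushin's threshold has not been determined, either for RBMs or for Ising models with bounded row sums.

We determine both. Put

$$
I(u)=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u),\qquad
B(\beta)=\max_{0\le u\le1}\Big\{\frac{\beta u^2}{2}-I(u)\Big\}. \tag{1}
$$

For fixed $a$ and $r=\min(m,n)$, the largest relaxation time of an RBM is

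$$
\exp\{2rB(a/2)+O(\log r)\},
$$

however large the other layer is. For $N$ spins with interaction at most $\beta$ per site, the largest relaxation time is $\exp\{NB(\beta)+O(\log N)\}$. The latter statement allows any graph, couplings of either sign, arbitrary external fields, arbitrary finite alphabets, and interactions of any order. The lower bounds are standard bottleneck estimates; the new part is the matching upper bound.

The proof fixes the units one at a time, as in the martingale and localization methods [17, 18]. It uses the observation that metastable distributions have nearly correct conditional laws [19, 20], and the stationary-coupling proof of Dobrushin's comparison theorem (see [21]). We add up the losses through Rényi divergences, as in concentrated differential privacy [22, 23]. The main point is that the loss from fixing a unit is, up to a small error, at most the mean-field free energy gained by adding that unit. The losses therefore telescope.

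Section 2 recalls the CD algorithm and its convergence condition. Section 3 proves the general bound. Section 4 applies it to RBMs and to the choice of $k$, and Section 5 concludes.

## 2. Gibbs Sampling in the Contrastive Divergence Algorithm

An RBM assigns to $x\in\{0,1\}^m$ and $h\in\{0,1\}^n$ the probability

$$
p(x,h;w)\propto\exp\Big(\sum_{i,j}w_{ij}h_ix_j+\sum_jb_jx_j+\sum_ic_ih_i\Big), \tag{2}
$$

where $w$ denotes all the parameters. The quantity used in [3, 4] is the largest absolute input of a unit:

$$
a(w)=\max\Big\{\max_{j,h}\Big|b_j+\sum_iw_{ij}h_i\Big|,\ \max_{i,x}\Big|c_i+\sum_jw_{ij}x_j\Big|\Big\}. \tag{3}
$$

Starting from a training example $x^{(0)}$, the sampler draws $h^{(l)}$ from $p(h\mid x^{(l)})$ and then $x^{(l+1)}$ from $p(x\mid h^{(l)})$. Let $p_k$ be the law of $(x^{(k)},h^{(k)})$. CD performs gradient ascent on $\log p(x^{(0)};w)$ with learning rates $\gamma_t$, using $x^{(k_t)}$ in place of a model sample at update $t$. Ma and Wang [4, Theorem 5] showed that $\log p(x^{(0)};w_t)$ converges almost surely if, for some constant $c>0$,

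$$
\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty,\qquad
\|p_{k_t}(\cdot\,;w_t)-p(\cdot\,;w_t)\|_1\le c\gamma_t. \tag{4}
$$

The transition operators of the chains $(x^{(l)})$ and $(h^{(l)})$ are the two products of a conditional expectation operator with its adjoint. Both chains are therefore reversible, have nonnegative spectrum, and have the same second eigenvalue $\lambda$. The relaxation time is

$$
\tau(w)=\frac1{1-\lambda}
=\max_{\varphi\text{ nonconstant}}\frac{\operatorname{Var}\varphi(h)}{\mathbb E\operatorname{Var}(\varphi(h)\mid x)}. \tag{5}
$$

The same formula holds with the layers exchanged. The bound of [3] gives $\tau(w)\le e^{(m+n)a(w)}$.

## 3. Convergence Rate of Gibbs Sampling

This section treats general energy functions. We first prove two inequalities for a single unit, then compare two metastable distributions, and finally combine these steps by induction.

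### 3.1. Bounded Interactions and Two Inequalities

Let $V$ be a finite set of sites, each with a finite alphabet $\Omega_i$, and write $\Omega_S=\prod_{i\in S}\Omega_i$. Let $A$ be a symmetric nonnegative matrix indexed by $V$, with zero diagonal and row sums at most $\beta>0$.

A distribution $\mu\propto e^{-E}$ on $\Omega_S$, with $E$ real valued, is called *$A$-bounded* if

$$
|E(z)-E(z^i)-E(z^j)+E(z^{ij})|\le4A_{ij} \tag{6}
$$

for all $z$ and all distinct $i,j\in S$. Here $z^i$ and $z^j$ result from arbitrary changes at $i$ and at $j$, and $z^{ij}$ results from both changes. For an Ising model with spins $\pm1$, couplings $J_{ij}$, and any external fields, one can take $A_{ij}=|J_{ij}|$. Condition (6) is preserved by fixing coordinates and by taking convex combinations of energies.

Define the mean-field free energy and the Dirichlet form by

$$
M(A)=\max_{u\in[0,1]^V}\Big\{\frac12u^TAu-\sum_iI(u_i)\Big\},\qquad
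D_\mu(f)=\sum_i\mu(\operatorname{Var}_if), \tag{7}
$$

where $\mu(\cdot)$ denotes expectation and $\operatorname{Var}_i$ is the variance under $\mu$ given all coordinates except $i$.

Since $\mu(\operatorname{Var}_if)$ is the minimum of $\mu((f-g)^2)$ over functions $g$ not depending on coordinate $i$, the inequality $\mu\le\kappa\mu'$ implies $D_\mu\le\kappa D_{\mu'}$. We will also use the identity

$$
\max_{0\le u\le1}\{yu-I(u)\}=\log\cosh y\qquad(y\ge0). \tag{8}
$$

Two positive probability vectors $q,q'$ are called *$\Delta$-close* if the oscillation (maximum minus minimum) of $\log(q/q')$ is at most $4\Delta$.

**Lemma 1.** *If $q,q'$ are $\Delta$-close and $0\le s\le1$, then*

$$
d_{\rm TV}(q,q')\le\tanh\Delta,\qquad
\sum_\sigma q(\sigma)^sq'(\sigma)^{1-s}\ge(\cosh\Delta)^{-4s(1-s)}. \tag{9}
$$

*Proof.* Assume $q\ne q'$. The ratio $L=q/q'$ has mean one under $q'$, and the two left-hand sides are $\mathbb E_{q'}(L-1)_+$ and $\mathbb E_{q'}L^s$. Replace $L$ by the mean-one variable supported on $\{\min L,\max L\}$. By convexity, this can only increase the first quantity and decrease the second. It thus suffices to consider

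$$
q(\sigma)=\frac{e^{\theta\sigma}}{2\cosh\theta},\qquad
q'(\sigma)=\frac{e^{\theta'\sigma}}{2\cosh\theta'}\qquad(\sigma=\pm1),
$$

with $\theta-\theta'=2d$ and $0<d\le\Delta$.

The integral of $\operatorname{sech}^2$ over an interval of length $2y$ is at most $2\tanh y$. This proves the first inequality, because $d_{\rm TV}=(\tanh\theta-\tanh\theta')/2$.

Let $\theta_s=s\theta+(1-s)\theta'$. The negative logarithm of the sum in (9) is

$$
s\log\cosh\theta+(1-s)\log\cosh\theta'-\log\cosh\theta_s
=\int K(y)\operatorname{sech}^2y\,dy,
$$

where $K$ is the tent function on $[\theta',\theta]$ with peak at $\theta_s$ and height $H=2s(1-s)d$. For $0<s,t<1$, the set $\{K>(1-t)H\}$ is an interval of length $2td$. The integral is therefore at most

$$
H\int_0^12\tanh(td)\,dt=4s(1-s)\log\cosh d.
$$

The cases $s=0,1$ are immediate. □

For $M>0$ and $\alpha,\alpha'>0$, put

$$
\Phi_M(\alpha,\alpha')=\min_{0\le s\le1}\alpha^s(\alpha')^{1-s}e^{-4s(1-s)M}, \tag{10}
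$$

and put $\Phi_M=0$ if either argument is zero. This function is nondecreasing in each argument and homogeneous of degree one. Moreover, $\Phi_M(\alpha,\alpha')\le\min(\alpha,\alpha')$ and $\Phi_M(\alpha,\alpha)=\alpha e^{-M}$.

**Lemma 2.** *If $q,q'$ are $\Delta$-close and $\alpha,\alpha',M>0$, then*

$$
\sum_\sigma\Phi_M\big(\alpha q(\sigma),\alpha'q'(\sigma)\big)
\ge e^{-\Delta^2/(4M)}\,\Phi_{M+\log\cosh\Delta}(\alpha,\alpha'). \tag{11}
$$

*Proof.* Let $\Gamma(y)=\min_{0\le s\le1}\{sy-4s(1-s)M\}$. The minimizer $s(y)$ is the point of $[0,1]$ nearest to $1/2-y/(8M)$. Hence $\Gamma'=s(\cdot)$ is Lipschitz with constant $1/(8M)$. For any $y_0$, with $s=s(y_0)$, this gives

$$
\Gamma(y)\ge sy-4s(1-s)M-\frac{(y-y_0)^2}{16M}. \tag{12}
$$

Set $Y=\log(\alpha q/(\alpha'q'))$, $Z_s=\sum q^s(q')^{1-s}$, and $q_s=q^s(q')^{1-s}/Z_s$. By the intermediate value theorem, we can choose $s\in[0,1]$ so that $s=s(y_0)$ for $y_0=\mathbb E_{q_s}Y$.

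The left-hand side of (11) equals $\sum\alpha'q'e^{\Gamma(Y)}$. By (12) and Jensen's inequality, it is at least

$$
\alpha^s(\alpha')^{1-s}e^{-4s(1-s)M}\,Z_s
\exp\Big(-\frac{\operatorname{Var}_{q_s}Y}{16M}\Big).
$$

Since $Y$ has oscillation at most $4\Delta$, its variance is at most $4\Delta^2$. Bounding $Z_s$ by Lemma 1 gives (11). □

### 3.2. Comparison of Metastable Distributions

Fix a nonempty set of sites $R\subseteq V$ and label them $1,\dots,r$. Our test functions will depend only on these sites. Put

$$
\kappa=e^{4\beta},\qquad \varepsilon=\frac1{10r},\qquad
\eta=(20\kappa r)^{-3/2},\qquad \delta=\frac{e^{-2\beta-2}}{2r}.
$$

These constants satisfy

$$
\kappa\eta\le\varepsilon,\qquad 2\kappa\eta\le\delta,\qquad 8\kappa^3\eta^2=\varepsilon^3. \tag{13}
$$

Let $\xi_i=1/r$ for $i\in R$ and $\xi_i=1/|V|$ otherwise. For $S\subseteq V$, let $v^S$ maximize

$$
\frac12\sum_{i,j\in S}A_{ij}u_iu_j+\sum_{i\in S}\big(\xi_iu_i-I(u_i)\big)
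$$

over $[0,1]^S$, and denote the maximum by $F(S)\ge0$. Because $\xi_i>0$ and $I'=\operatorname{artanh}$, the maximizer is interior. Thus

$$
v_i^S=\tanh\big((Av^S)_i+\xi_i\big)>0\qquad(i\in S), \tag{14}
$$

where vectors are extended by zero outside $S$.

Let $S_k=(V\setminus R)\cup\{1,\dots,k\}$ for $0\le k\le r$. For $k\ge1$, define

$$
\Delta_k=\sum_{j\in S_{k-1}}A_{kj}v_j^{S_{k-1}}\le\beta,\qquad \ell_k=\log\cosh\Delta_k.
$$

Keeping $v^{S_{k-1}}$ fixed and optimizing only $u_k$, we see from (8) that $F(S_k)\ge F(S_{k-1})+\ell_k$. Since $\sum_i\xi_i\le2$, it follows that

$$
\sum_{k=1}^r\ell_k\le F(V)\le M(A)+2. \tag{15}
$$

We regard a distribution proportional to $f^2\mu$ as metastable when $D_\mu(f)/\mu(f^2)$ is small. The next lemma shows that $v^S$ bounds the disagreement between two such distributions.

**Lemma 3.** *Let $\mu$ be $A$-bounded on $\Omega_S$. Let $f,g\ge0$ be nonzero functions depending only on the sites in $S\cap R$, with $D_\mu(f)\le\delta^2\mu(f^2)$ and $D_\mu(g)\le\delta^2\mu(g^2)$. Then $\nu\propto f^2\mu$ and $\nu'\propto g^2\mu$ have a coupling $(Z,Z')$ such that $\Pr(Z_i\ne Z_i')\le v_i^S$ for all $i\in S$.*

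*Proof.* Assume $S\neq\emptyset$. Write $\mu_i^z$ and $\nu_i^z$ for the conditional laws at $i$ given the other coordinates of $z$. The inequality $d_{\rm TV}(q,q')^2\le1-(\sum\sqrt{qq'})^2$ gives

$$
d_{\rm TV}(\nu_i^z,\mu_i^z)^2\le\frac{\operatorname{Var}_if(z)}{\mu_i^z(f^2)}
$$

on the support of $\nu$. The $\nu$-average of the right-hand side is $\mu(\operatorname{Var}_if)/\mu(f^2)$. Hence $\mathbb E_\nu\, d_{\rm TV}(\nu_i^Z,\mu_i^Z)\le\delta\mathbf 1_{i\in R}$, and the same holds for $\nu'$.

Consider the chain on $\operatorname{supp}\nu\times\operatorname{supp}\nu'$ that chooses a uniform site and resamples it from a maximal coupling of the conditional laws of $\nu$ and $\nu'$. It maps couplings of $\nu,\nu'$ to couplings of $\nu,\nu'$. A limit point of Cesàro averages is therefore a stationary coupling. For this coupling, let $u_i=\Pr(Z_i\ne Z_i')$.

By (6), the laws $\mu_i^z,\mu_i^{z'}$ are $\big(\sum_jA_{ij}\mathbf 1_{z_j\ne z_j'}\big)$-close. Stationarity, Lemma 1, and the concavity of $\tanh$ on $[0,\infty)$ give

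$$
u_i=\mathbb E\,d_{\rm TV}\big(\nu_i^Z,(\nu')_i^{Z'}\big)
\le\tanh((Au)_i)+2\delta\mathbf 1_{i\in R}
\le\tanh((Au)_i+\xi_i). \tag{16}
$$

The last step uses $\tanh'\ge e^{-2\beta-2}$ on $[0,\beta+1]$.

Suppose that $t=\max_i u_i/v_i^S>1$. At a maximizing site, (14), (16), and strict concavity yield

$$
tv_i^S\le\tanh\big(t((Av^S)_i+\xi_i)\big)<tv_i^S,
$$

which is impossible. □

We now compare the marginals of two metastable distributions at site $k$. Lemma 3 is applied to the system *without* this site, so that the resulting bound is the quantity $\Delta_k$ controlled by (15).

**Lemma 4.** *Let $k\ge1$, and let $\mu$ be $A$-bounded on $\Omega_{S_k}$. Let $f,g\ge0$ depend only on sites $1,\dots,k$. Suppose that $\alpha=\mu(f^2)$ and $\alpha'=\mu(g^2)$ are positive, that $D_\mu(f)\le\eta^2\alpha$, and that $D_\mu(g)\le\eta^2\alpha'$. Then there are a nonempty set $G\subseteq\Omega_k$ and $\Delta_k$-close probability vectors $q,q'$ on $G$ such that, for $\sigma\in G$,*

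$$
\mu(f^2\mathbf 1_{z_k=\sigma})\ge(1-\varepsilon)^5\alpha q(\sigma),\qquad
\mu(g^2\mathbf 1_{z_k=\sigma})\ge(1-\varepsilon)^5\alpha'q'(\sigma). \tag{17}
$$

*Proof.* Write configurations as $(\sigma,y)\in\Omega_k\times\Omega_{S_{k-1}}$. Let $\rho$ and $\bar\mu$ be the marginals of $\mu$ on the two factors, and let $\mu^\sigma$ be the law of $y$ given $\sigma$.

Fix $\sigma,\sigma'\in\Omega_k$ and put $U(y)=E(\sigma',y)-E(\sigma,y)$. By (6),

$$
|U(y)-U(y')|\le4\sum_jA_{kj}\mathbf 1_{y_j\ne y_j'}\le4\beta. \tag{18}
$$

For $0\le\theta\le1$, let $\mu_\theta$ be the distribution with energy $\theta E(\sigma,\cdot)+(1-\theta)E(\sigma',\cdot)$. It is $A$-bounded. For every $\omega\in\Omega_k$, its energy differs from $E(\omega,\cdot)$ by a function of oscillation at most $4\beta$. The first of the following bounds is a consequence; the others follow by averaging and by Bayes' rule:

$$
\frac{\mu_\theta(y)}{\mu^\omega(y)},\quad
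\frac{\mu_\theta(y)}{\bar\mu(y)},\quad
\frac{\mu(\omega\mid y)}{\rho(\omega)}\ \in[\kappa^{-1},\kappa]. \tag{19}
$$

First, we remove the dependence of $f$ on site $k$. Put $\bar f(y)=\sum_\omega\rho(\omega)f(\omega,y)$ and $\bar\alpha=\mu(\bar f^2)$. By (19),

$$
\mu((f-\bar f)^2)
\le\kappa\sum_y\bar\mu(y)\operatorname{Var}_\rho f(\cdot,y)
\le\kappa^2\mu(\operatorname{Var}_kf)\le\kappa^2\eta^2\alpha. \tag{20}
$$

Thus $\bar\alpha\ge(1-\varepsilon)^2\alpha\ge\alpha/4$. Convexity of the Dirichlet form, (19), and (13) give

$$
D_{\mu_\theta}(\bar f)
\le\kappa\sum_\omega\rho(\omega)D_{\mu^\omega}(f(\omega,\cdot))
\le\kappa\eta^2\alpha
\le4\kappa^2\eta^2\mu_\theta(\bar f^2)
\le\delta^2\mu_\theta(\bar f^2). \tag{21}
$$

Define $\bar g$ and $\bar\alpha'$ in the same way. They satisfy the same estimates.

Second, consider the positive probability vectors

$$
\pi(\omega)=\mu(\bar f^2\mathbf 1_{z_k=\omega})/\bar\alpha,\qquad
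\pi'(\omega)=\mu(\bar g^2\mathbf 1_{z_k=\omega})/\bar\alpha'.
$$

Let $\nu_\theta\propto\bar f^2\mu_\theta$ and $\nu_\theta'\propto\bar g^2\mu_\theta$. Differentiating $\log\sum_y\bar f(y)^2e^{-E(\sigma',y)+\theta U(y)}$ in $\theta$, and doing the same for $\bar g$, we obtain

$$
\log\frac{\pi(\sigma)}{\pi(\sigma')}-\log\frac{\pi'(\sigma)}{\pi'(\sigma')}
=\int_0^1\big(\nu_\theta(U)-\nu_\theta'(U)\big)\,d\theta.
$$

By (21), Lemma 3 applies on $S_{k-1}$ for each $\theta$. Together with (18), it bounds the integrand by $4\Delta_k$. Since $\sigma,\sigma'$ were arbitrary, $\pi$ and $\pi'$ are $\Delta_k$-close. In particular, $\kappa^{-1}\le\pi/\pi'\le\kappa$.

Third, we return to $f$ and $g$. Let

$$
\Lambda_f=\{\omega:\mu(f^2\mathbf 1_{z_k=\omega})<(1-\varepsilon)^2\bar\alpha\pi(\omega)\},
$$

and define $\Lambda_g$ analogously. For $\omega\in\Lambda_f$, the triangle inequality in $L^2(\mu)$ gives

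$$
\mu((f-\bar f)^2\mathbf 1_{z_k=\omega})\ge\varepsilon^2\bar\alpha\pi(\omega).
$$

Summing and using (20), we find $\pi(\Lambda_f)\le4\kappa^2\eta^2/\varepsilon^2$. The same bound holds for $\pi'(\Lambda_g)$. Both $\pi$ and $\pi'$ therefore give $\Lambda_f\cup\Lambda_g$ mass at most $8\kappa^3\eta^2/\varepsilon^2=\varepsilon$.

Take $G=\Omega_k\setminus(\Lambda_f\cup\Lambda_g)$, $q=\pi(\cdot\mid G)$, and $q'=\pi'(\cdot\mid G)$. Conditioning preserves $\Delta_k$-closeness. Inequality (17) follows from the definition of $G$, from $\bar\alpha\ge(1-\varepsilon)^2\alpha$ and $\pi(G)\ge1-\varepsilon$, and from the corresponding bounds for $g$. □

### 3.3. The Mean-Field Bound

The preceding lemmas allow us to fix all the sites of $R$ in turn.

**Theorem 5.** *Let $\mu$ be $A$-bounded on $\Omega_V$, where $A$ has row sums at most $\beta$. Every function $\varphi$ that depends on only $r\ge1$ sites satisfies*

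$$
\operatorname{Var}_\mu\varphi\le e^{14(\beta+1)}(r+1)^{4+\beta/4}\,e^{M(A)}\,D_\mu(\varphi). \tag{22}
$$

*Proof.* Let $R$ consist of these sites, and use the notation of Section 3.2. Put

$$
M_k=2\beta+\sum_{j=1}^k\ell_j,\qquad
C_k=(1-\varepsilon)^{5k}\exp\Big(-\sum_{j=1}^k\frac{\Delta_j^2}{4M_{j-1}}\Big).
$$

We prove the following statement by induction on $k$. For every $A$-bounded $\mu$ on $\Omega_{S_k}$, and all $f,g\ge0$ that depend only on sites $1,\dots,k$ and satisfy $fg=0$,

$$
D_\mu(f)+D_\mu(g)\ge\eta^2C_k\Phi_{M_k}\big(\mu(f^2),\mu(g^2)\big). \tag{23}
$$

For $k=0$, both functions are constant and one is zero, so (23) holds.

Let $k\ge1$, $\alpha=\mu(f^2)$, and $\alpha'=\mu(g^2)$. If $D_\mu(f)+D_\mu(g)\ge\eta^2\min(\alpha,\alpha')$, then (23) holds because $C_k\le1$. Otherwise, Lemma 4 applies. Discard the terms of the Dirichlet forms at site $k$, and apply the induction hypothesis to each conditional law $\mu^\sigma$. Homogeneity and monotonicity of $\Phi$, followed by Lemma 2, give

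$$
\begin{aligned}
D_\mu(f)+D_\mu(g)
&\ge\eta^2C_{k-1}\sum_\sigma
\Phi_{M_{k-1}}\big(\mu(f^2\mathbf 1_{z_k=\sigma}),\mu(g^2\mathbf 1_{z_k=\sigma})\big)\\
&\ge\eta^2C_{k-1}(1-\varepsilon)^5\sum_{\sigma\in G}
\Phi_{M_{k-1}}\big(\alpha q(\sigma),\alpha'q'(\sigma)\big)\\
&\ge\eta^2C_k\Phi_{M_k}(\alpha,\alpha').
\end{aligned}
$$

This completes the induction.

Next, we estimate $C_r$. Integrating $\tanh y\ge y/\sqrt{1+y^2}$ gives

$$
\log\cosh y\ge\sqrt{1+y^2}-1\ge\frac{y^2}{2+y}\qquad(y\ge0).
$$

Hence $\Delta_j^2\le(2+\beta)\ell_j$. Since $\ell_j\le\beta$, we also have

$$
\sum_{j=1}^r\frac{\ell_j}{M_{j-1}}
\le\sum_{j=1}^r\frac{\ell_j}{M_j-\beta}
\le\sum_{j=1}^r\log\frac{M_j-\beta}{M_{j-1}-\beta}
\le\log(r+1).
$$

Using $(1-\varepsilon)^{5r}\ge1/2$ and (15), we conclude that

$$
C_r\ge\tfrac12(r+1)^{-(2+\beta)/4},\qquad M_r\le M(A)+2\beta+2. \tag{24}
$$

Finally, by continuity there is a real $t$ for which $f=(\varphi-t)_+$ and $g=(t-\varphi)_+$ have the same second moment $\alpha$. Then $2\alpha=\mu((\varphi-t)^2)\ge\operatorname{Var}_\mu\varphi$. Every conditional covariance of $f$ and $g$ is nonpositive, since $f,g\ge0$ and $fg=0$. Consequently,

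$$
D_\mu(\varphi)\ge D_\mu(f)+D_\mu(g)
\ge\tfrac12\eta^2C_re^{-M_r}\operatorname{Var}_\mu\varphi.
$$

By (24),

$$
\operatorname{Var}_\mu\varphi\le32000\,e^{14\beta+2}r^3(r+1)^{(2+\beta)/4}e^{M(A)}D_\mu(\varphi),
$$

which implies (22). □

The prefactor in (22) depends neither on the alphabets nor on the number of sites outside $R$. The second property will remove the larger layer from the bound for RBMs.

### 3.4. The Slowest Spin System

Glauber dynamics on $N$ sites resamples one uniformly chosen site at each step. Its relaxation time is $t_{\rm rel}(\mu)=N\max_\varphi\operatorname{Var}_\mu\varphi/D_\mu(\varphi)$, with the maximum over nonconstant $\varphi$.

**Corollary 6.** *Let $N\ge2$ and $\beta>0$. Taking the supremum over all $N$-site systems that are $A$-bounded for some $A$ with row sums at most $\beta$, we have*

$$
e^{-\beta}e^{NB(\beta)}\le\sup_\mu t_{\rm rel}(\mu)
\le e^{14(\beta+1)}(N+1)^{5+\beta/4}e^{NB(\beta)}. \tag{25}
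$$

*The lower bound holds for the Curie–Weiss model.*

*Proof.* The inequality $u^TAu\le\beta\sum_iu_i^2$ gives $M(A)\le NB(\beta)$. The upper bound now follows from Theorem 5.

The lower bound is the usual bottleneck estimate; sharper versions are in [15]. Let $z\in\{\pm1\}^N$, $X=\sum_i z_i$, and $\mu\propto e^{\beta X^2/(2N)}$. Jensen's inequality, applied under the product law with spin means $u$, gives

$$
\log\mathbb E_{\rm unif}\,e^{\beta X^2/(2N)}\ge N\big(\beta u^2/2-I(u)\big).
$$

Therefore $\mu(|X|\le2)\le e^{\beta-NB(\beta)}$. Let $\varphi$ be the sign of $X$, with ties resolved by $z_1$. Its variance is one, and $\operatorname{Var}_i\varphi\le\mathbf 1_{|X|\le2}$. Thus $D_\mu(\varphi)\le Ne^{\beta-NB(\beta)}$. □

Since $B(\beta)=0$ exactly when $\beta\le1$, the exponent in (25) vanishes up to Dobrushin's threshold and gives the exact worst-case growth rate beyond it.

## 4. Convergence Rate of Gibbs Sampling for RBMs

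We return to the machine (2). Throughout this section, $r=\min(m,n)$ and

$$
T(r,a)=e^{7a+14}(r+1)^{5+a/8}e^{2rB(a/2)}. \tag{26}
$$

### 4.1. The Slowest RBM

For $a>0$, let $w^*$ be the machine with

$$
w_{ij}=\frac{2a}{r},\qquad b_j=c_i=-a\qquad(1\le i,j\le r), \tag{27}
$$

and all other parameters zero. It satisfies $a(w^*)=a$.

**Theorem 7.** *For all $m,n\ge1$ and $a>0$,*

$$
\tfrac14e^{2rB(a/2)}\le\tau(w^*)\le\sup_{a(w)\le a}\tau(w)\le T(r,a). \tag{28}
$$

*Proof.* Put $\beta=a/2$, and assume by symmetry that $n=r$.

Suppose that $a(w)\le a$. The machine is $A$-bounded, with $A_{ij}=|w_{ij}|/4$ between the layers and zero within each layer. The sum of the absolute weights at a unit is the difference between its largest and smallest inputs, which is at most $2a$. Hence $A$ has row sums at most $\beta$.

Optimizing the visible coordinates in (7) by means of (8) gives

$$
M(A)=\max_{u\in[0,1]^r}\Big\{\sum_j\log\cosh\Big(\sum_iA_{ij}u_i\Big)-\sum_iI(u_i)\Big\}.
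$$

Since $\log\cosh$ is convex, nonnegative, and zero at the origin,

$$
\sum_j\log\cosh\Big(\sum_iA_{ij}u_i\Big)
\le\sum_{i,j}\frac{A_{ij}}\beta\log\cosh(\beta u_i)
\le\sum_i\log\cosh(\beta u_i).
$$

Using (8) again and $uv\le(u^2+v^2)/2$, we get

$$
M(A)\le r\max_{0\le u,v\le1}\{\beta uv-I(u)-I(v)\}\le2rB(\beta). \tag{29}
$$

For a function $\varphi(h)$, only the $r$ hidden sites contribute to the Dirichlet form. Each contributes at most $\mathbb E\operatorname{Var}(\varphi\mid x)$, because further conditioning reduces the expected variance. The upper bound follows from (5), (22), and (29).

For the lower bound, put $X=\sum_{j\le r}(2x_j-1)$ and $Y=\sum_{i\le r}(2h_i-1)$. The machine $w^*$ has density $e^{\beta XY/r}/Z_0$ with respect to the uniform distribution, where $Z_0$ is a constant. Jensen's inequality, as in Corollary 6, gives

$$
\log Z_0\ge r\max_u\{\beta u^2-2I(u)\}=2rB(\beta). \tag{30}
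$$

Let $s(x)$ and $s(h)$ be the signs of $X$ and $Y$, with ties resolved by $2x_1-1$ and $2h_1-1$. If these signs differ, then $XY\le0$. Thus

$$
\Pr(s(x)\ne s(h))\le Z_0^{-1}\le e^{-2rB(\beta)}. \tag{31}
$$

Flipping all units preserves the distribution, so $\operatorname{Var}s(h)=1$. On the other hand,

$$
\mathbb E\operatorname{Var}(s(h)\mid x)\le\mathbb E(s(h)-s(x))^2\le4e^{-2rB(\beta)}.
$$

Substitution in (5) finishes the proof. □

The upper bound also holds when the units take values in arbitrary finite subsets of $[0,1]$, with $a(w)$ still computed by (3) over binary vectors, because the same matrix $A$ satisfies (6).

Since $B(a/2)<a/4$, the exponent in (28) is always less than a quarter of $(m+n)a$. It is zero for $a\le2$. For $a=3$ it is about $0.23\min(m,n)$, compared with $3(m+n)$.

### 4.2. The Step Number and the Learning Rate

Let $K(m,n,a,\gamma)$ be the least $k\ge1$ such that $\|p_k-p\|_1\le\gamma$ for every binary machine with $a(w)\le a$ and every $x^{(0)}$. Thus $K(m,n,a,c\gamma_t)$ is the best rule for ensuring the last condition in (4) from $m$, $n$, $a$, and the learning rate alone.

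**Theorem 8.** *For $a>0$ and $0<\gamma<1$,*

$$
\Big(\tfrac14e^{2rB(a/2)}-1\Big)\log\frac1\gamma
\le K(m,n,a,\gamma)
\le2+T(r,a)\Big(\frac{r(a+1)}2+\log\frac1\gamma\Big). \tag{32}
$$

*In particular, for fixed $a$ and $\gamma$, $\log K=2rB(a/2)+O(\log r)$ as $r\to\infty$, uniformly in $\max(m,n)$.*

*Proof.* Each conditional probability of a unit is at least $(1+e^a)^{-1}\ge e^{-a-1}$. Every state of the smaller layer therefore has stationary probability at least $e^{-r(a+1)}$.

For a reversible chain with nonnegative spectrum and stationary law $\pi$, the $\ell^1$ distance from equilibrium after $l$ steps from $z$ is at most $\lambda^l\pi(z)^{-1/2}$ [24, Chapter 12]. Apply this to $k-1$ steps of the chain on the smaller layer. The remaining conditional draws do not increase the distance, so

$$
\|p_k-p\|_1\le\exp\Big(\frac{r(a+1)}2-\frac{k-1}{\tau(w)}\Big). \tag{33}
$$

Theorem 7 gives the upper bound in (32).

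For the lower bound, take a mean-zero eigenfunction of the visible chain of $w^*$ with eigenvalue $\lambda$, and start where its absolute value is largest. Testing $p_k-p$ against this function gives $\|p_k-p\|_1\ge\lambda^k$. Hence $\lambda^K\le\gamma$. Since $\log(1/\lambda)\le1/(\tau(w^*)-1)$, we obtain $K\ge(\tau(w^*)-1)\log(1/\gamma)$, and Theorem 7 applies. □

Inequality (33) gives a convergence condition for CD with the optimal sampling exponent.

**Corollary 9.** *Put $a_t=a(w_t)$. Under CD, $\log p(x^{(0)};w_t)$ converges almost surely if*

(1) *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;*

(2) *for some $c>0$ and every $t$,*

$$
k_t\ge1+T(r,a_t)\Big(\frac{r(a_t+1)}2+\max\Big\{0,\log\frac1{c\gamma_t}\Big\}\Big).
$$

*Proof.* If $a_t=0$, one Gibbs step is exact. Otherwise, (33) and Theorem 7 give the last condition in (4). Apply [4, Theorem 5]. □

CD uses only the expectation of the gradient, so one might hope that a small bias requires far fewer steps than a small $\ell^1$ error. The next theorem shows that the worst-case exponent is the same.

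**Theorem 10.** *Let $a>2$ and $B=B(a/2)$. If*

$$
1\le k\le\frac{B}{2a}e^{2rB},
$$

*then for some training example the CD gradient at $w^*$ has a coordinate whose bias is at least $B/a$ in absolute value.*

*Proof.* Use the notation of the proof of Theorem 7, and start the chain in equilibrium. The relative entropy of the machine with respect to the uniform law is $\beta\,\mathbb E[XY]/r-\log Z_0\ge0$. Hence (30) gives

$$
\mathbb E|X|\ge\frac{\mathbb E[XY]}r\ge\frac{2rB}\beta.
$$

Applying (31) to each of the $2k$ conditional draws gives $\Pr(s(x^{(0)})\ne s(x^{(k)}))\le2ke^{-2rB}$. Therefore

$$
\mathbb E\big[s(x^{(0)})X(x^{(k)})\big]\ge\frac{2rB}\beta-4rke^{-2rB}\ge\frac{rB}\beta.
$$

It follows that, for some starting state and some $j\le r$,

$$
\big|\mathbb E[x_j^{(k)}\mid x^{(0)}]-\tfrac12\big|\ge\frac B{2\beta}=\frac Ba.
$$

The $b_j$-coordinate of the CD gradient is $x_j^{(0)}-x_j^{(k)}$, whereas that of the exact gradient is $x_j^{(0)}-1/2$. □

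## 5. Conclusions

We have bounded the relaxation time of a finite spin system, at every temperature, in terms of the mean-field free energy of its interaction matrix. Up to polynomial factors, the bound identifies the Curie–Weiss model as the slowest system with a given interaction strength per site, and the balanced complete bipartite ferromagnet (27) as the slowest RBM with a given largest input. The exponent $(m+n)a$ in the step-number rule for CD can therefore be replaced by $2\min(m,n)B(a/2)$, and no smaller exponent guarantees either a small sampling error or a small gradient bias.

This optimality concerns guarantees stated in terms of $m$, $n$, and $a$; a particular training run may converge with much shorter chains. We have not determined the best polynomial factor.
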